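# Chord diagrams on all surfaces and the genus expansion of the ETH matrix model

Claude

*Autonomous unpublished manuscript*

## Abstract

Jafferis, Kolchmeyer, Mukhametzhanov and Sonner constructed a single-trace two-matrix model whose disk correlators are those of double-scaled SYK with matter. They conjectured its cylinder amplitudes from the first few classes of diagrams. We solve this "$q$-deformed" model, as a power series in its crossing weights, for every genus, every number of boundaries and arbitrary operator insertions. Each correlator is a sum over the chord diagrams that fill the surface. The proof rests on a recursion that computes all correlators of any formal single-trace multi-matrix model from its disk correlators.

We then take the Jackiw–Teitelboim (JT) limit. For each fixed configuration of matter geodesics, and on compact sets of moduli, the sum over Hamiltonian chords converges to the gravitational integrand. After adding an explicit tower of auxiliary matrices, some of them ghosts, the closed matter chords reproduce the one-loop determinant of a free scalar on every topology, term by term and in the same sense.

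## 1 Introduction

Pure JT gravity agrees with a one-matrix integral at every order of the genus expansion [1]. Jafferis, Kolchmeyer, Mukhametzhanov and Sonner [2] proposed that this remains true with propagating matter, once the matter operator is promoted to a second random matrix. Their ensembles are non-Gaussian versions of the eigenstate thermalization hypothesis (ETH). The potential is tuned to give the right disk correlators, so the content of the proposal lies in the other topologies.

The evidence in [2] concerns the cylinder with at most one matter insertion on each boundary. The authors sort the 't Hooft diagrams into infinitely many classes, evaluate those with up to three matter lines around the neck, and conjecture the rest. Their $q$-deformed model, whose disk correlators are the chord sums of double-scaled SYK [3], leads to the matter partition function

$$Z(b)=\sum_{k\ge0}\Big(\frac{e^{-\Delta b}}{1-e^{-b}}\Big)^k. \tag{1.1}$$

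A second model, the "Selberg model", is conjectured to give the free scalar determinant on every surface.

Several related results are known. For equal crossing weights, the potential converges by a theorem of Miyagawa and Speicher [4]. Without matter, the $q$-deformed model reproduces all Weil–Petersson volumes in the JT limit, as conjectured by Okuyama [5] and proved in [6,7]. On the disk, Budd [8] matched its boundary metrics with chord diagrams and asked about other topologies. With Gaussian matter and no matter loops, the cylinder two-point function was written as a trace over chord states by Okuyama [9] and as a sum over annular chord diagrams by Beccaria [10]. We know of no earlier solution of the interacting model beyond the disk.

Our results are as follows.

- **A recursion for multi-matrix models (Theorem 1).** In any formal single-trace model of Hermitian matrices, each correlator is an alternating sum of correlators on simpler surfaces. The only input is the disk. The existence of such a recursion was raised as a question in [2].

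- **The solution of the $q$-deformed model (Theorem 2).** For all genera and all boundary words, the correlators count filling chord diagrams by their crossings. This is an identity of power series. It proves the cylinder formula conjectured in [2] for this model.

- **The JT limit on every topology (Theorem 3).** For a fixed matter configuration, and with a compactly supported cutoff on the moduli, the chord sum converges to the gravitational integral. Every primitive closed geodesic, simple or not, carries the terms of (1.1).

- **The scalar determinant (Theorem 4).** Adding auxiliary matrices with integer multiplicities, some negative, replaces (1.1) by the free scalar partition function on every closed geodesic, term by term and with the same cutoff. This gives the behavior conjectured for the Selberg model, but in a different model. We do not analyze the Selberg regulator itself.

Our method develops the idea in [2] of gluing disk amplitudes with inverse multi-line propagators, which also resembles lattice topological field theory [11]. Gluing alone overcounts by the mapping class group. We remove the overcounting with an Euler characteristic argument based on Hatcher's surgery of arcs [12]. In the JT limit we read chord numbers as lengths, following Lin [13]. The guiding picture is Bonahon's description of hyperbolic length as an intersection number [14].

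Section 2 reviews the two sides of the duality. Section 3 defines chord diagrams on surfaces and proves a gluing formula. Section 4 proves the recursion and solves the model. Sections 5 and 6 treat the JT limit and the scalar determinant. Three topological lemmas are proved in the appendix.

## 2 JT gravity with matter and its matrix model

All surfaces are compact and oriented, and every component has boundary. The mapping class group $\mathrm{Mod}(\Sigma)$ fixes the boundary pointwise. We write $(y;q)_n=\prod_{j<n}(1-yq^j)$ and $[n]!=(q;q)_n/(1-q)^n$.

### 2.1 The gravitational integrand

Let $\Sigma$ be connected, with Euler characteristic $\chi\le0$. Mark $M$ boundary points, at least one on each circle. Fix a triangulation with these vertices. It has $t=M-2\chi$ triangles and a set $T$ of $2M-3\chi$ edges, of which $M$ lie on the boundary.

Consider the marked hyperbolic structures in which the marked points are ideal vertices with horocycles. They are parametrized by the renormalized edge lengths $\ell\in\mathbb R^T$ [15]. Any two vertices $a,b$ of the universal cover have a renormalized distance $\ell(a,b)$, and the numbers $e^{\ell(a,b)/2}$ obey Ptolemy's relation. In a triangle with sides $\ell_1,\ell_2,\ell_3$, the corner opposite to the first side has horocyclic length $h=e^{(\ell_1-\ell_2-\ell_3)/2}$.

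Assign a Euclidean time $\beta_e>0$ to each boundary edge. We define the JT measure by the rules of the boundary particle formalism [16]:

$$d\nu=2^{-t}\,e^{-\sum_{\rm corners}h}\prod_{e\subset\partial\Sigma}\Psi_{\beta_e}(\ell_e)\prod_{e\in T}d\ell_e , \tag{2.1}$$

$$\Psi_\beta(\ell)=\int_0^\infty ds\,\rho(s)\,e^{-\beta s^2}\,2K_{2is}(2e^{-\ell/2}),\qquad \rho(s)=\frac{s\sinh 2\pi s}{\pi^2}.$$

See [17] for the relation of such measures to the Weil–Petersson form.

A free scalar of dimension $\Delta$ contributes $e^{-\Delta\ell_c}$ for each geodesic $c$ that contracts two insertions. It also contributes the determinant [2, §2.2]

$$\prod_\gamma Z_{\rm scalar}(\ell_\gamma),\qquad Z_{\rm scalar}(b)=\frac1{(e^{-\Delta b};e^{-b})_\infty}=\sum_{r\ge0}\frac{e^{-r\Delta b}}{(e^{-b};e^{-b})_r}, \tag{2.2}$$

where $\gamma$ runs over unoriented primitive closed geodesics. The path integral is $e^{S_0\chi}$ times the integral of these factors against $\nu$, modulo $\mathrm{Mod}(\Sigma)$.

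### 2.2 Single-trace models

Take $N\times N$ Hermitian matrices $X_0,\dots,X_d$ with weight $e^{-N\,\mathrm{Tr}V}$, where $V=\frac12\sum X_i^2-U$. We call the index $i$ a color. The model is *formal* if $U$ is a power series in finitely many couplings, vanishing when they do, whose coefficients are noncommutative polynomials. Write

$$\langle \mathrm{Tr}F_1\cdots\mathrm{Tr}F_n\rangle_c=\sum_gN^{2-2g-n}\,W_{g,n}(F_1,\dots,F_n).$$

In terms of the Gaussian correlators $W^0$,

$$W_{g,n}(F)=\sum_{k\ge0}\frac1{k!}\,W^0_{g,n+k}(F,U,\dots,U). \tag{2.3}$$

We also write $W(\Sigma;F)$, and extend this multiplicatively to disconnected surfaces.

Let $\tau=W_{0,1}$ be the disk functional, and let $X_u$ be the monomial spelled by a word $u$. The matrix $G_{uv}=\tau(X_uX_v)$, on words of length at most $R$, is invertible because it is invertible in the Gaussian model. Define

$$K_R=\sum_{|u|,|v|\le R}(G^{-1})_{uv}\,X_u\otimes X_v . \tag{2.4}$$

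The *$q$-deformed model* has couplings $q_{ij}=q_{ji}$. It is defined by requiring $\tau(X_u)$ to be the sum over color-preserving pairings of $u$, with a factor $q_{ij}$ for each crossing of colors $i$ and $j$.

Its potential is constructed order by order [2, §7]. At each order only finitely many connected planar correlators are nonzero. The new vertices of degree $m$ enter the $m$-point one through a tree diagram, and otherwise affect only correlators with fewer points. One therefore solves for them in order of decreasing degree.

The model of [2] has $X_0=A$, $X_1=B$ and $(q_{00},q_{01},q_{11})=(q_A,\tilde q,q_B)$.

## 3 Chord diagrams on surfaces

### 3.1 The rules

Place colored points, called legs, on $\partial\Sigma$ so that they spell the boundary words. Give $\Sigma$ an auxiliary hyperbolic metric with strictly convex boundary.

- An *open chord* is a homotopy class of paths between two legs of the same color. A *closed chord* is a colored, nontrivial, unoriented free homotopy class of loops. Chords need not be simple.

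- A *multicurve* is a finite multiset of chords that uses each leg once.

- The lifts of its geodesic representatives to the universal cover are its *lines*. A chord that runs $r$ times around a primitive geodesic has $r$ lines on each axis, permuted cyclically by the stabilizer of the axis.

- Two lines *cross* if their ends alternate. The weight $w$ is the product of $q_{ij}$ over the $\pi_1$-orbits of crossing pairs.

- A *chord diagram* is a multicurve whose closed chords are all primitive, together with an arrangement of the colors on each closed geodesic into a word, read across that geodesic.

Let $i(\Lambda,c)$ be the number of crossings of $\Lambda$ with a geodesic arc or closed geodesic $c$. We say that $\Lambda$ *fills* if $i(\Lambda,\gamma)>0$ for every closed geodesic $\gamma$, including those parallel to the boundary. None of these notions depends on the metric. Define

$$\mathcal Z(\Sigma;F)=\sum_{[\Lambda]}w(\Lambda), \tag{3.1}$$

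summed over the $\mathrm{Mod}(\Sigma)$-orbits of filling chord diagrams and extended linearly in each boundary word. By Lemma A.1 this is a power series in the $q_{ij}$.

On the disk, $\mathcal Z$ is the functional $\tau$ of the $q$-deformed model. When all $q_{ij}$ vanish, it counts systems of disjoint arcs that cut $\Sigma$ into disks. By Wick's theorem it then equals $W^0$.

### 3.2 Normal ordering

Define the usual Wick polynomials by the unitriangular relations

$$X_u=\sum_\pi w(\pi)\,{:}X_{u\setminus\pi}{:}\,. \tag{3.2}$$

Here $\pi$ runs over color-preserving partial pairings. Its weight counts the crossings between pairs, and between a pair and each unpaired letter that it encloses.

Fix a boundary interval, and call a chord *short* if it is homotopic into that interval. Deleting the short chords of a diagram removes exactly a factor $w(\pi)$ and does not affect filling. Hence, on any surface, inserting ${:}X_u{:}$ on the interval is the same as inserting $X_u$ and forbidding short chords.

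For a finite colored set $S$ and linear orders $o,o'$ on it, let $P_S(o,o')$ be the product of $q_{ij}$ over the pairs on which the orders disagree. This is a Varchenko matrix [18]. It is the identity at $q_{ij}=0$, so it is invertible.

On the disk, Wick polynomials of different degrees are orthogonal. Let $S$ be the set of positions of $u$, with its natural order $o$, and let $\bar v$ be the reverse of $v$. Then $\tau({:}X_u{:}\,{:}X_{\bar v}{:})$ is the sum of $P_S(o,o')$ over the orders $o'$ that spell $v$. Since $P_S$ preserves the functions that depend only on the spelled word, the inverse has the same form:

$$K_R=\sum_{|u|=|v|\le R}\ \sum_{o'\text{ spells }v}P_S^{-1}(o,o')\ {:}X_u{:}\otimes{:}X_{\bar v}{:}\,. \tag{3.3}$$

### 3.3 Cutting and gluing

Let $\sigma$ be a system of disjoint simple arcs with ends on $\partial\Sigma$, away from the legs. Let $\Sigma_\sigma$ be the cut surface.

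A *gluing pattern* consists of a chord diagram $\Lambda'$ on $\Sigma_\sigma$ with no short chords on the sides of the arcs, and a color-preserving matching of the legs on the two sides of each arc. The matched pairs on an arc form a set $S$, which inherits an order from each side. The weight of the pattern is $w(\Lambda')$ times one factor $P_S^{-1}(o_-,o_+)$ for each arc. Joining matched legs produces a multicurve on $\Sigma$.

**Proposition 3.1.** *The total weight of the patterns that produce a multicurve $\Gamma$ is $w(\Gamma)$ times the number of chord diagrams with underlying multicurve $\Gamma$. In particular, it vanishes if some closed chord is not primitive.*

*Proof.* **Step 1: patterns as orders.** The lifts of $\sigma$ cut the universal cover into regions, and are the edges of a dual tree. Because there are no short chords, a glued line never backtracks in this tree. The edges it crosses are therefore determined by $\Gamma$. Closed chords that miss $\sigma$ are already primitive and arranged into words in $\Lambda'$. We keep those words fixed.

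For a reduced path $p$ of $k\ge1$ edges, let $S_p$ be the set of lines that cross all its edges. The group $\pi_1$ acts freely on edges and has no torsion, so it acts freely on unoriented paths. Products over paths will run over orbit representatives.

Call the ends of $p$ $-$ and $+$, and order lines from left to right. Reversing $p$ reverses all orders and changes none of the weights below. At either end of $p$, each line leaves the last region through an edge or at a leg. These exits define ordered partitions $E_{p,\pm}$ of $S_p$. The blocks are singletons for legs, and the sets $S_{p'}$ for paths $p'$ that extend $p$ by one edge.

For an order $o$ and an ordered partition $E$, let $\theta(o,E)$ be the product of $q_{ij}$ over the pairs in different blocks that $o$ puts in the wrong order. Define

$$Z_k=\sum_{o}\ \prod_{|p|=k}P_{S_p}^{-1}(o_{p,-},o_{p,+})\,\theta(o_{p,-},E_{p,-})\,\theta(o_{p,+},E_{p,+})\prod_{|p'|=k+1}P_{S_{p'}}(o_{p_1,+},o_{p_2,-}).$$

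The sum is over equivariant choices of two orders on each $S_p$. The paths $p_1,p_2$ consist of the first and last $k$ edges of $p'$, and their orders are restricted to $S_{p'}$.

Let $\mathrm{Aut}\,\Gamma$ be the group of equivariant permutations of the lines that meet the lifts of $\sigma$, preserving colors and ends. It acts freely on the terms of $Z_1$, and its orbits are the patterns that produce $\Gamma$.

Within a region, two lines that share one side contribute to a factor $\theta$, and two that share two sides contribute to a factor $P$. Two lines with no common edge cross in $\Sigma_\sigma$ exactly when they cross in $\Sigma$. Let $c_k$ be the part of $w(\Gamma)$ coming from pairs with exactly $k$ common edges. The total weight of the patterns is then

$$c_0Z_1/|\mathrm{Aut}\,\Gamma| .$$

**Step 2: $Z_k=c_kZ_{k+1}$.** If an order $\hat o$ lists the blocks of $E$ consecutively and in order, then by definition

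$$P_S(o,\hat o)=\theta(o,E)\prod_{B\in E}P_B(o|_B,\hat o|_B). \tag{3.4}$$

In $Z_k$, write each $P_{S_{p'}}$ as $PP^{-1}P$, with intermediate orders $o_{p',-}$ and $o_{p',+}$. Concatenate the orders $o_{p',-}$ on the blocks of $E_{p,+}$ into an order $\hat o_{p,+}$. Likewise concatenate the orders $o_{p',+}$ on the blocks of $E_{p,-}$ into $\hat o_{p,-}$. By (3.4), the sum over $o_{p,\pm}$ is again a product $PP^{-1}P$. Hence

$$Z_k=\sum_o\ \prod_{|p|=k}P_{S_p}(\hat o_{p,-},\hat o_{p,+})\prod_{|p'|=k+1}P^{-1}_{S_{p'}}(o_{p',-},o_{p',+}). \tag{3.5}$$

Now factor $P_{S_p}$ over pairs of lines.

- A pair separated at both ends of $p$ has exactly $k$ common edges. It contributes $q_{ij}$ precisely when it crosses. These pairs give $c_k$.
- A pair separated at one end only lies in a common $S_{p'}$. It contributes to the factor $\theta$ at that end of $p'$.
- A pair separated at neither end lies in a common $S_{p''}$ with $|p''|=k+2$. It contributes to $P_{S_{p''}}$.

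These are the factors of $c_kZ_{k+1}$.

**Step 3: large $k$.** Open lines cross boundedly many edges, and distinct axes share boundedly many. So for large $k$, each nonempty $S_p$ is the set $S$ of all lines on one axis, and its partitions have a single block.

Along the axis the matrices $P^{-1}$ and $P$ cancel in pairs. What remains is the number of orders on $S$ that are invariant under the stabilizer of the axis. This is $|S|!$ if the chords are primitive, and zero otherwise. Dividing by $|\mathrm{Aut}\,\Gamma|$ turns these factorials into the numbers of color words. Finally, $\prod_{k\ge0} c_k=w(\Gamma)$. ∎

The diagram $\Lambda'$ fills $\Sigma_\sigma$ exactly when $\Gamma\cup\sigma$ fills $\Sigma$. Indeed, a closed curve that misses $\sigma$ has the same number of crossings with $\Lambda'$ and with $\Gamma$. The group $\mathrm{Mod}(\Sigma_\sigma)$ is the stabilizer of $\sigma$, and it acts freely on such $\Gamma$ by Lemma A.1.

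Insert the two tensor factors of $K_R$ on the two sides of each arc. Then (3.3) and Proposition 3.1 give

$$\mathcal Z(\Sigma_\sigma;F,K_R)=\sum_{[\Lambda]}w(\Lambda). \tag{3.6}$$

This sum is over the $\mathrm{Mod}(\Sigma_\sigma)$-orbits of chord diagrams on $\Sigma$ such that $\Lambda\cup\sigma$ fills and $i(\Lambda,\alpha)\le R$ for every $\alpha\in\sigma$.

## 4 From the disk to every topology

### 4.1 The recursion

Let $\Sigma$ be connected and not a disk. Choose one base point on each boundary circle, away from the legs. A path between base points is *peripheral* if it is homotopic into $\partial\Sigma$. An *arc system* is a nonempty set of isotopy classes of non-peripheral simple arcs between base points that can be drawn with disjoint interiors. We separate their ends slightly before cutting. There are finitely many orbits $[\sigma]$ of arc systems under $\mathrm{Mod}(\Sigma)$.

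**Theorem 1.** *In every formal single-trace model,*

$$W(\Sigma;F)=\lim_{R\to\infty}\sum_{[\sigma]}(-1)^{|\sigma|-1}\,W(\Sigma_\sigma;F,K_R). \tag{4.1}$$

*Each coefficient in the couplings is constant for large $R$.*

Cutting along one non-peripheral arc raises $\chi$ by one and, if the arc separates, does not split off a disk. Further cuts do not lower the Euler characteristic of any component. So every component of $\Sigma_\sigma$ has larger $\chi$ than $\Sigma$, and (4.1) determines all correlators from $\tau$.

We first prove a version for chord sums. Let $\Sigma^\circ$ be $\Sigma$ with $k\ge0$ labeled holes removed. The holes may carry legs, but they have no base points. Arc systems on $\Sigma^\circ$ are taken up to isotopy in $\Sigma^\circ$, and their arcs are required to be non-peripheral *in $\Sigma$*.

**Proposition 4.1.** *Equation (4.1) holds for $\mathcal Z(\Sigma^\circ;F)$, with these arc systems and the kernel (3.3).*

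*Proof.* By (3.6), the right side is a sum of $(-1)^{|\sigma|-1}w(\Lambda)$ over the orbits of pairs $(\Lambda,\sigma)$ that jointly fill and have $i(\Lambda,\alpha)\le R$ for all $\alpha\in\sigma$. At each order in the $q_{ij}$ this sum is finite, by Lemma A.1.

Fix $\Lambda$, with stabilizer $\mathcal G$. The arc systems that obey the bound $R$ are the simplices of a complex $\mathcal A_R(\Lambda)$, which is empty or contractible by Lemma A.2. A mapping class that preserves an arc system fixes each arc, because the ends at a base point are linearly ordered. By Lemma A.1, $\Lambda\cup\sigma$ fills exactly when the $\mathcal G$-orbit of $\sigma$ is free. The coefficient of $w(\Lambda)$ is therefore

$$\sum_{\text{free }\mathcal G\text{-orbits of simplices }\sigma}(-1)^{\dim\sigma}.$$

If $\Lambda$ does not fill, this vanishes by Lemmas A.1 and A.3. If $\Lambda$ fills, then $\mathcal G$ is trivial and the sum is the Euler characteristic of the finite complex $\mathcal A_R(\Lambda)$. This equals $1$ as soon as the complex is nonempty. At each order there are finitely many filling orbits, so one value of $R$ suffices for all of them. ∎

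*Proof of Theorem 1.* Apply Proposition 4.1 at $q_{ij}=0$ to each term of (2.3), with $U$ on the $k$ holes. At a given order in the couplings only finitely many terms occur, so again one $R$ suffices. Let $G^0$ be the Gaussian Gram matrix.

An orbit of arc systems on $\Sigma^\circ$ is specified by three choices:

1. an orbit $[\sigma]$ of arc systems on $\Sigma$;
2. a number $m\ge1$ of parallel copies of each arc;
3. a distribution of the holes among the regions, with at least one hole in each strip between consecutive copies.

Sum over the holes, using (2.3) in each region. The components of $\Sigma_\sigma$ give $W$, and each strip gives $G-G^0$. Each arc of $\sigma$ then carries the matrix

$$\sum_{m\ge1}(-1)^{m-1}(G^0)^{-1}\big[(G-G^0)(G^0)^{-1}\big]^{m-1}=G^{-1}.$$

This is (4.1). ∎

### 4.2 Solving the $q$-deformed model

**Theorem 2.** *In the $q$-deformed model with any finite number of colors, for all $g\ge0$, all $n\ge1$ and all words $u_1,\dots,u_n$,*

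$$W_{g,n}(X_{u_1},\dots,X_{u_n})=\sum_{[\Lambda]}\ \prod_{\text{crossings of }\Lambda}q_{ij} \tag{4.2}$$

*as power series. The sum is over the mapping class orbits of filling chord diagrams on the surface of genus $g$ with these boundary words.*

*Proof.* The two sides agree on the disk. They obey the same recursion, by Theorem 1 and by Proposition 4.1 with $k=0$. Induct on $-\chi$. ∎

The potential has infinitely many vertices of both signs. Nevertheless, every coefficient in (4.2) is a nonnegative integer.

### 4.3 The double-trumpet and the pair of pants

On the cylinder, a diagram fills exactly when some chord joins the two boundaries. Suppose that there are $m_A$ and $m_B$ such chords of the two colors. A closed chord crosses each of them once and crosses nothing else. The sum over words of closed chords is therefore

$$\big(1-q_A^{m_A}\tilde q^{\,m_B}-\tilde q^{\,m_A}q_B^{m_B}\big)^{-1}.$$

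If the boundary words contain only $A$, no two $B$-chords cross, so the correlator does not depend on $q_B$. At $q_B=0$ the matrix $B$ is Gaussian, and the correlator was computed exactly in [2, §9.1]. That computation therefore holds to all orders in $q_B$, as conjectured there:

$$W_{0,2}\big(2T_n(A/a),\,2T_m(A/a)\big)=n\,\delta_{nm}\,\frac{1-q_A^n}{1-q_A^n-\tilde q^{\,n}},\qquad a=\frac2{\sqrt{1-q_A}} .$$

Here $T_n$ is the Chebyshev polynomial and $n,m\ge1$.

Now put one $B$ on each boundary. The mapping class group acts simply transitively on the choices of the open $B$-chord. Fix that chord and apply Proposition 3.1 along it. For polynomials $f_1,f_2$, the result is

$$W_{0,2}\big(Bf_1(A),Bf_2(A)\big)=\mathrm{Tr}\big[\tilde q^{\,n_A}q_B^{n_B}\,f_1(A_{\rm left})f_2(A_{\rm right})\big].$$

The trace is over the span of the ${:}X_u{:}$. The operators $n_A,n_B$ count the letters of $u$, and $A_{\rm left},A_{\rm right}$ act by multiplication. The coefficient of $q_B^k$ consists of $k$ parallel matter loops, with no sum over their permutations. This is the pattern found in [2] for $k\le3$.

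As a check on the pair of pants, (4.2) gives

$$W_{0,3}(A,A,A^2)=2+10q_A+4\tilde q+\dots$$

Up to exchanging the legs on the third boundary, there are five $A$-diagrams with one crossing. Two have a loop around the first or second boundary. In two others, the chords to the third boundary cross each other. In the last, a chord from the third boundary to itself crosses a chord joining the other two boundaries. The loops may also have color $B$. First-order perturbation theory with $U=q_A(\frac14A^4-A^2)+\frac12\tilde q\,ABAB+\dots$ from [2] gives the same coefficients, $18-8$ and $4$.

## 5 The JT limit

### 5.1 The scaling

Return to the setting of Section 2.1. Following [2, §8.2], put $q_{00}=q=e^{-\lambda}$ and $q_{0j}=q^{\Delta_j}$ with $\Delta_j>0$. Let $\lambda\to0$, with $q_{jk}\to1$ for the matter colors $j,k\ge1$. Set

$$X_0=\frac{2}{\sqrt{1-q}}\Big(1-\frac{(1-q)^2}2H\Big),\qquad X_j=(1-q)^{\Delta_j}\mathcal O_j,$$

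$$N=e^{S_0}N_q,\qquad N_q=\frac1{\lambda(1-q)^2(q;q)_\infty^3}.$$

Each marked point carries some $\mathcal O_j$ or the identity. Each boundary edge carries $e^{-\beta_eH}$. Summing over short chords amounts to expanding

$$e^{-\beta H}=\sum_n\psi_\beta(n)\,{:}X_0^n{:}\,,\qquad \psi_\beta(n)=\frac{\tau(e^{-\beta H}{:}X_0^n{:})}{[n]!}\ge0 .$$

From now on, diagrams have no short chords on the boundary edges. A diagram $D$ has a Hamiltonian part $\Lambda$, of color $0$, and a matter part $\mu$. Put

$$n_e=i(\Lambda,e),\qquad \ell_e(\Lambda)=\lambda n_e+2\log\lambda\qquad(e\in T).$$

By Theorem 2, the terms of the matrix model correlator with topology $\Sigma$ are the orbits of filling diagrams, with weights

$$\Omega(D)=N^\chi\,w(D)\prod_{e\subset\partial\Sigma}\psi_{\beta_e}(n_e)\prod_{\text{matter legs}}(1-q)^{-\Delta_j}.$$

The sum of all these terms can diverge, as the gravitational integral does. We therefore compare the two sides locally in the moduli, before taking the quotient by $\mathrm{Mod}(\Sigma)$.

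**Theorem 3.** *Fix a matter diagram $\mu$ and a continuous function $f$ of compact support on $\mathbb R^T$. Then*

$$\lim_{\lambda\to0}\sum_{D}f(\ell(\Lambda))\,\Omega(D)=e^{S_0\chi}\int f\,d\nu\prod_{\substack{c\in\mu\\ \text{open}}}e^{-\Delta_c\ell_c}\prod_{\substack{c\in\mu\\ \text{closed}}}\frac{e^{-\Delta_c\ell_c}}{1-e^{-\ell_c}} . \tag{5.1}$$

*The sum, which is finite for each $\lambda$, is over all filling diagrams with matter part $\mu$.*

With one matter color, $\mu$ can place any number of chords on each primitive closed geodesic. The last product in (5.1) then runs through the terms of $\prod_\gamma Z(\ell_\gamma)$, with $Z$ as in (1.1).

The proof occupies the rest of this section. We write $\Omega_0(\Lambda)=N^\chi w(\Lambda)\prod\psi_{\beta_e}(n_e)$. All estimates are uniform for $\ell$ in compact sets.

### 5.2 The measure

A triangle with sides $n_1,n_2,n_3$ has $m_1=(n_2+n_3-n_1)/2$ chords around its first corner, and similarly for the others. These numbers must be nonnegative integers. Its amplitude is $\prod[n_i]!/\prod[m_i]!$, since each side gives a $q$-binomial coefficient and each corner gives $[m_i]!$. By Proposition 3.1, an interior edge contributes $1/[n_e]!$.

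Write $X_0=2\cos(\lambda s)/\sqrt{1-q}$. Then ${:}X_0^n{:}=(1-q)^{-n/2}H_n$, where [3]

$$H_n=\sum_{k=0}^n\frac{(q;q)_n}{(q;q)_k(q;q)_{n-k}}\,e^{i(n-2k)\lambda s}.$$

The powers of $1-q$ cancel, and the total $\Omega_0$-mass at given $(n_e)$ is

$$N^\chi\prod_{e\text{ interior}}(q;q)_{n_e}\prod_{\rm corners}\frac1{(q;q)_m}\prod_{e\subset\partial\Sigma}\tau(e^{-\beta_eH}H_{n_e}). \tag{5.2}$$

The ratio $(q;q)_\infty/(q;q)_m=(q^{m+1};q)_\infty$ is at most $\exp(-q^{m+1}/(1-q))$. It tends to $e^{-h}$ if $q^m/\lambda\to h$. At a corner $q^m=\lambda h$, with $h$ as in Section 2.1. On an edge $q^{n_e}=O(\lambda^2)$.

With $v=\lambda(n/2-k)$, the same facts turn $H_n$ into a dominated Riemann sum:

$$\lambda(q;q)_\infty H_n\to\int dv\,e^{2isv-2e^{-\ell/2}\cosh v}=2K_{2is}(2e^{-\ell/2}).$$

The left side is bounded uniformly in $s$.

The spectral measure of $\tau$ is $N_q^{-1}\rho_q(s)\,ds$ on $0\le s\le\pi/\lambda$ [2, §8.1]. Its product formula can be written

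$$\rho_q(s)=\frac{2\sin^2\lambda s}{\pi(1-q)^2}\prod_{r\ge1}\Big(1+\frac{\sin^2\lambda s}{\sinh^2(r\lambda/2)}\Big)\le\frac{\lambda^2}{(1-q)^2}\,\rho(s),$$

and $\rho_q\to\rho$ pointwise. Also $H\to s^2$ and $H\ge4s^2/\pi^2$. Dominated convergence gives

$$\tau(e^{-\beta H}H_n)=\lambda^2(q;q)_\infty^2\big(\Psi_\beta(\ell)+o(1)\big).$$

In (5.2), the total power of $(q;q)_\infty$ is $-3\chi+(M-3\chi)-3t+2M=0$. The power of $\lambda$ is $2M-3\chi=|T|$, one for each edge. The $t$ parity conditions are independent, because every nonempty set of triangles has nonzero boundary modulo $2$. They give a factor $2^{-t}$. Hence

$$\sum_\Lambda f(\ell(\Lambda))\,\Omega_0(\Lambda)\to e^{S_0\chi}\int f\,d\nu . \tag{5.3}$$

### 5.3 Chord numbers become hyperbolic lengths

Given $(n_e)$, choose $\Lambda$ with probability proportional to $w(\Lambda)$. Call an event *overwhelming* if its probability is at least $1-e^{-c/\lambda}$, for some $c>0$ and all small $\lambda$. For vertices $a,b$ of the universal cover, let $n(a,b)$ be the number of lines that separate them. Hyperbolic lengths refer to the structure with coordinates $\ell(\Lambda)$.

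**Lemma 5.1.** *Fix $\epsilon>0$, distinct vertices $a,b$, and a closed geodesic $\gamma$. The following events are overwhelming:*

1. $|\lambda n(a,b)+2\log\lambda-\ell(a,b)|<\epsilon$;
2. $|\lambda\, i(\Lambda,\gamma)-\ell_\gamma|<\epsilon$;
3. *$\Lambda$ fills.*

*Proof.* **An exact conditional law.** Apply Section 3.3 with $\sigma=T$, pushing the boundary edges slightly inward. For $k\ge2$, record two kinds of data:

- the numbers $|S_p|$ for all $|p|\le k+1$;
- for each leg, the first $k$ edges crossed by its line, or the whole line if it crosses fewer.

These data determine $c_0,\dots,c_{k-1}$ and the block sizes of $E_{p,\pm}$ for $|p|=k$.

Sum $c_0\cdots c_{k-1}Z_k/|\mathrm{Aut}\,\Gamma|$ over the multicurves with these data, using (3.5). A term assigns to each path of length $k$ or $k+1$ the permutation that compares its two orders. Conversely, any choice of these permutations lets us follow every line from block to block. It therefore determines a multicurve and its orders, up to $\mathrm{Aut}\,\Gamma$.

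With one color, the row sums of $P_S^{\pm1}$ are $[|S|]!^{\pm1}$. So the diagrams with the given data have total weight

$$c_0\cdots c_{k-1}\ \frac{\prod_{|p|=k}[|S_p|]!}{\prod_{|p|=k+1}[|S_p|]!}. \tag{5.4}$$

This is an identity of rational functions, so it holds for $0<q<1$.

Let $p$ have length $k-1$, with a triangle at each end. Its four two-sided extensions lie in distinct orbits, and their counts form a $2\times2$ table $(m_{ij})$. The lines counted by $m_{12}$ cross those counted by $m_{21}$. The remaining data fix the row and column sums of the table and impose no other constraint. By (5.4), the conditional law of the table is proportional to

$$\frac{q^{m_{12}m_{21}}}{[m_{11}]!\,[m_{12}]!\,[m_{21}]!\,[m_{22}]!}. \tag{5.5}$$

**Part 1.** We induct on the number of edges crossed by the arc $ab$. If $ab$ is an edge there is nothing to prove. Otherwise let $p$ be the path of edges that it crosses.

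Put $a_1=a$ and $b_1=b$. Let $a_0,a_2$ be the ends of the first edge of $p$, and $b_0,b_2$ those of the last, with $a_0$ and $b_0$ on the same side. Define $L_{ij}=\lambda q^{-n(a_i,b_j)/2}$. The entry $m_{ij}$ counts the lines that cross both $a_{i-1}a_i$ and $b_{j-1}b_j$. Inclusion and exclusion gives

$$q^{m_{ij}}=\frac{L_{i-1,j-1}\,L_{ij}}{L_{i-1,j}\,L_{i,j-1}}. \tag{5.6}$$

All the $L_{ij}$ except $z=L_{11}$ belong to arcs that cross fewer edges. They are fixed by the conditioning, and by induction they are close to their hyperbolic values $e^{\ell(a_i,b_j)/2}$. If $a_i=b_j$, then $L_{ij}=\lambda$ and the hyperbolic value is $0$.

Raising $m_{12}$ by one multiplies $z$ by $e^\lambda$. It multiplies (5.5) by

$$\frac{(1-q^{m_{11}})(1-q^{m_{22}})}{q\,(q^{-m_{12}-1}-1)(q^{-m_{21}-1}-1)},$$

which is decreasing in $m_{12}$. By (5.6), this ratio approaches

$$\frac{(L_{01}L_{10}-L_{00}z)(L_{12}L_{21}-L_{22}z)}{(L_{02}z-L_{01}L_{12})(L_{20}z-L_{10}L_{21})} \tag{5.7}$$

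as $\lambda\to0$, wherever the four brackets are positive.

Write $x_i=e^{\ell(a_{i-1},a_i)/2}$ and $y_j=e^{\ell(b_{j-1},b_j)/2}$. At the hyperbolic values, with $z_*=e^{\ell(a,b)/2}$, Ptolemy's relation shows that the brackets are $x_1y_1$, $x_2y_2$, $x_1y_2$ and $x_2y_1$. Thus (5.7) equals $1$ at $z_*$, and it is strictly decreasing nearby.

Take $\epsilon$ small, and take the tolerance in the induction hypothesis much smaller. For some $\delta>0$, the exact ratio then exceeds $1+\delta$ when $z\le z_*e^{-\epsilon/4}$, and is below $1-\delta$ when $z\ge z_*e^{\epsilon/4}$. From there it takes about $\epsilon/(4\lambda)$ further steps to reach $z_*e^{\pm\epsilon/2}$. Both tails are therefore exponentially small in $1/\lambda$.

**Part 2.** Let $g$ be the deck transformation of $\gamma$, and choose vertices $a,b$ on opposite sides of its axis. For four cyclically ordered vertices, the sum of $n$ over the diagonals is at least its sum over either pair of opposite sides. It follows that $n(a,g^ra)$ is concave in $r\ge0$ and that $n(b,g^ra)$ is convex. Both have asymptotic slope $i(\Lambda,\gamma)$, so

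$$n(b,g^{r+1}a)-n(b,g^ra)\le i(\Lambda,\gamma)\le n(a,g^{r+1}a)-n(a,g^ra).$$

The corresponding differences of hyperbolic lengths both tend to $\ell_\gamma$ as $r\to\infty$. Fix a large $r$ and apply Part 1.

**Part 3.** Take $p$ to be a single interior edge. By Part 1 and (5.6), the event $m_{12},m_{21}>0$ is overwhelming. On this event for all interior edges, lines cross every quadrilateral of $T$ between both pairs of opposite sides.

Every closed geodesic crosses some quadrilateral between opposite sides. Otherwise it would turn around a single vertex forever, which is impossible because the vertices lie on the boundary. So $\Lambda$ crosses it. ∎

### 5.4 The matter chords

Let $k_\gamma$ and $m_\gamma$ be the numbers of matter chords and Hamiltonian chords on a primitive closed geodesic $\gamma$. The number of diagrams with parts $\Lambda$ and $\mu$ is $\prod_\gamma\binom{m_\gamma+k_\gamma}{k_\gamma}$. Each has weight

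$$\Omega(D)=\Omega_0(\Lambda)\,w(\mu)\prod_{c\text{ open}}\frac{q^{\Delta_c i(\Lambda,c)}}{(1-q)^{2\Delta_c}}\prod_{c\text{ closed}}q^{\Delta_c i(\Lambda,c)}. \tag{5.8}$$

Here $w(\mu)\to1$. By Lemma 5.1, the factor of each chord $c$ converges in probability to $e^{-\Delta_c\ell_c}$.

These factors are also bounded. This is clear for closed chords and for open chords along edges of $T$. For any other open chord $ab$, consider its first and last triangles. The lines around the corners at $a$ and at $b$ are distinct, and all of them separate $a$ from $b$. Hence $q^{n(a,b)}\le\lambda^2h_ah_b$, where $h_a,h_b$ belong to these two corners.

On the support of $f$ we have $m_\gamma\le\max_en_e\le\lambda^{-2}$ for small $\lambda$. The binomial coefficients are thus at most a power of $1/\lambda$. By Part 3 of Lemma 5.1, we may drop the filling condition.

For the finitely many $\gamma$ with $k_\gamma\ge1$, expand

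$$\binom{m_\gamma+k_\gamma}{k_\gamma}=\sum_{j\ge0}\binom{j+k_\gamma-1}{j}\,\mathbf 1_{m_\gamma\ge j}.$$

Deleting $j$ Hamiltonian chords from $\gamma$ is a bijection from the diagrams with $m_\gamma\ge j$ onto all diagrams $\Lambda'$. It moves each rescaled length by $O(\lambda j)$. It also gives

$$\Omega_0(\Lambda)=\Omega_0(\Lambda')\,q^{\,j\,i(\Lambda',\gamma)+j^2s_\gamma},$$

where $s_\gamma$ is the number of self-crossings of $\gamma$. For fixed $j$, equation (5.3) and Lemma 5.1 show that the indicator inserts $e^{-j\ell_\gamma}$ into the limiting integral. The same holds for several geodesics at once.

It remains to sum over $j$. If $j\le\lambda^{-1/2}$, the deletion keeps $\ell$ in a fixed compact set. Part 2 of Lemma 5.1 then bounds the mass of $\{m_\gamma\ge j\}$ on the support of $f$ by $Ce^{-\delta j}$. This mass decreases with $j$ and vanishes for $j>\lambda^{-2}$. It is therefore at most $C'e^{-\delta j^{1/4}}$ for all $j$, and dominated convergence applies. Since

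$$\sum_{j\ge0}\binom{j+k-1}{j}e^{-j\ell}=(1-e^{-\ell})^{-k},$$

we obtain (5.1). ∎

Thus the conformal descendants in a matter loop come from Hamiltonian chords that run parallel to it.

## 6 The scalar determinant

The function (1.1) counts words, whereas a scalar field counts only symmetrized words. We cancel the excess with auxiliary matrices, in the spirit of a Koszul resolution.

Give each auxiliary color $j$ a number $\kappa_j$ of identical flavors. Run the construction of Section 2.2 separately for each pairing of the flavor indices, with a factor $\kappa_j$ for each closed flavor loop. At every order, the vertices and the correlators of $A$ and $B$ are then polynomials in the $\kappa_j$. This defines the model for all integers $\kappa_j$. As usual, a multiplicity $\kappa_+-2\kappa_-$ describes $\kappa_+$ commuting and $2\kappa_-$ anticommuting matrices.

For positive $\kappa_j$, Theorem 2 holds with an additional factor $\kappa_j$ for each closed chord of color $j$. Both sides are polynomials in the $\kappa_j$, so it holds for all of them. The disk correlators of $A$ and $B$ are unchanged.

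Now take matter colors $(r,m)$, with $r\ge1$ and $m\ge0$, of dimension $r\Delta+m$. Define their multiplicities by

$$\sum_{m\ge0}\kappa_{r,m}x^m=\frac{(-1)^{r-1}x^{r(r-1)/2}}{(1-x^2)(1-x^3)\cdots(1-x^r)} . \tag{6.1}$$

For $r=1$ this gives the single matrix $B$. For $r=2$ it gives multiplicity $-1$ at dimensions $2\Delta+1,2\Delta+3,\dots$. These are the double-trace dimensions that are absent from a bosonic operator product.

Every closed chord of a filling diagram has a crossing. So each monomial in the $q_{ij}$ involves finitely many colors, and its coefficient is the same in all sufficiently large truncations of the tower. In the JT limit we take $q_{jk}=q^{\Delta_j\Delta_k}$. Define the *particle number* $r_\gamma$ as the sum of the labels $r$ of the matter chords on $\gamma$.

**Theorem 4.** *In this model, fix the open $B$-chords and the particle numbers $r_\gamma$, finitely many of which are nonzero. Let $f$ be continuous with compact support. Summing over the filling diagrams with these data, and including the multiplicities in $\Omega$,*

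$$\lim_{\lambda\to0}\sum_Df(\ell(\Lambda))\,\Omega(D)=e^{S_0\chi}\int f\,d\nu\prod_{c\text{ open}}e^{-\Delta\ell_c}\prod_\gamma\frac{e^{-r_\gamma\Delta\ell_\gamma}}{(e^{-\ell_\gamma};e^{-\ell_\gamma})_{r_\gamma}} .$$

*The last product is the general term of the scalar determinant (2.2).*

*Proof.* We first justify applying Theorem 3 under the sum over the labels $m$. The number of closed matter chords is bounded, and for fixed $r$ the numbers $\kappa_{r,m}$ grow polynomially in $m$.

For some $\delta>0$, the event that $\lambda\,i(\Lambda,\gamma)\ge\delta$ for all $\gamma$ with $r_\gamma>0$ is overwhelming. On it, (5.8) suppresses each label by $e^{-\delta m}$, which gives domination. Off it, each closed chord still has a crossing. The sum over labels is then at most a power of $1/\lambda$, against a probability $e^{-c/\lambda}$.

Put $x=e^{-\ell_\gamma}$ and $y=e^{-\Delta\ell_\gamma}$. By Theorem 3, a letter $(r,m)$ on $\gamma$ contributes $\kappa_{r,m}y^rx^m/(1-x)$. By (6.1) and Euler's identity,

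$$1-\sum_{r,m}\frac{\kappa_{r,m}y^rx^m}{1-x}=\sum_{r\ge0}\frac{(-y)^rx^{r(r-1)/2}}{(x;x)_r}=(y;x)_\infty .$$

As a series in $y$, the sum over all words is therefore $1/(y;x)_\infty$. Its term of degree $r_\gamma$ is $y^{r_\gamma}/(x;x)_{r_\gamma}$. ∎

## 7 Discussion

### 7.1 Summary of results

The disk correlators of a formal single-trace model determine all its other correlators through (4.1). For the $q$-deformed model, the answer is the ordinary chord rule, extended to surfaces by two prescriptions: diagrams must fill, and parallel closed chords are ordered. In the JT limit, the Hamiltonian chords supply both the hyperbolic metric and the measure on its moduli.

### 7.2 Future directions

Theorems 3 and 4 compare integrands. We have not removed the cutoff $f$, and we have not exchanged the limit with the sum over all matter geodesics. The full amplitude has the divergence at short geodesics discussed in [2]. One may still ask for convergence without a cutoff in those individual terms whose gravitational integrals are finite.

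Our results are perturbative and do not address the instability of the matrix integral found in [2]. The original Selberg regulator also remains open. Theorem 1 reduces its formal genus expansion to its disk data.

## Appendix A: Topological lemmas

We use standard facts about surfaces with boundary [19]. Their mapping class groups are torsion-free. A mapping class that fixes each arc in a system cutting the surface into disks is trivial. A Dehn twist about a noncontractible simple curve has infinite order.

**Lemma A.1.** *If a multicurve fills, its stabilizer is trivial. Otherwise its stabilizer has an infinite abelian normal subgroup. The same holds for chord diagrams, and after adjoining an arc system. For given legs, there are finitely many orbits of filling multicurves with a given number of crossings.*

*Proof.* An arc system can be treated as a set of additional open chords. Passing from a multicurve to a chord diagram changes the stabilizer by finite index. So it suffices to consider a multicurve $\Gamma$.

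The lines cut the universal cover into convex regions. A region has nontrivial stabilizer exactly when its closure contains the axis of a closed geodesic. Hence $\Gamma$ fills exactly when the complement of its geodesic representative consists of disks.

Suppose that $\Gamma$ fills. Then only finitely many classes of arcs with given ends have $i(\Gamma,\alpha)\le R$. A subgroup of finite index in the stabilizer therefore fixes each arc of a system that cuts $\Sigma$ into disks. So the stabilizer is finite, and hence trivial. A small perturbation of $\Gamma$ is a cellular graph with one four-valent vertex for each crossing. There are finitely many such graphs up to homeomorphism.

Suppose that $\Gamma$ does not fill. Let $C$ be the set of noncontractible simple closed curves, up to isotopy, that $\Gamma$ does not cross. Each can be isotoped into a complementary component. Let $C_0\subset C$ consist of those that can be made disjoint from every member of $C$.

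The set $C_0$ is nonempty, since it contains the boundary curves of any complementary component that is not a disk. It is preserved by the stabilizer. The twists about its members commute and fix $\Gamma$, so they generate the required subgroup. ∎

**Lemma A.2.** *The complex $\mathcal A_R(\Lambda)$ of Section 4.1 is empty or contractible.*

*Proof.* We adapt the surgery of [12] so that it does not increase $i(\Lambda,\cdot)$.

For a piecewise geodesic path $\eta$ in $\Sigma^\circ$, let $|\eta|\in\mathbb R^2$ be its number of crossings with $\Lambda$, followed by its hyperbolic length. Arriving on a line, or leaving it, counts as half a crossing. Order $\mathbb R^2$ lexicographically. Then $|\eta|$ is additive, and straightening a path with a corner strictly decreases it.

Let $\omega$ minimize $|\cdot|$ among the non-peripheral paths between base points. We use repeatedly that a product of peripheral paths is peripheral.

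First, $\omega$ is simple. Otherwise write $\omega=\omega_1\omega_2\omega_3$, with $\omega_2$ a loop and, say, $|\omega_1|\le|\omega_3|$. Then $\omega$ is the product of $\omega_1\omega_2\omega_1^{-1}$ and $\omega_1\omega_3$. After straightening, both are shorter than $\omega$, so both are peripheral. This is a contradiction. If the complex is nonempty, $\omega$ is therefore one of its vertices.

Second, suppose that $\omega=\omega_1\omega_2$ with $|\omega_1|\le|\omega_2|$. Then every path $\eta$ from the junction to a base point obeys

$$|\eta|\ge|\omega_1|. \tag{A.1}$$

Otherwise $\omega_1\eta$ and $\eta^{-1}\omega_2$ would both be shorter than $\omega$. The same holds with the two ends of $\omega$ exchanged.

Let $Y$ be a finite subcomplex, with its arcs drawn as geodesics. List their crossings with $\omega$, first from the start of $\omega$ to its middle and then from its end to its middle. Here the middle is measured by $|\cdot|$, and ties are broken arbitrarily. At stage $j$, cut the arcs at the first $j$ crossings and drag the cut ends along $\omega$ to its nearer end.

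Each resulting piece of an arc $\alpha$ is a subarc of $\alpha$ with at most two segments of $\omega$ attached. By (A.1), each attached segment is no longer than the part of $\alpha$ that it replaces. So every piece has $i(\Lambda,\cdot)\le R$. The product of the pieces is $\alpha$, so at least one is non-peripheral. Choose one and call it $f_j(\alpha)$.

For a simplex of $Y$, all the pieces at stages $j$ and $j+1$ are simple and can be drawn disjointly. Indeed, the two new pieces run alongside the piece being cut and along a segment of $\omega$ that no piece crosses. Thus $f_j$ and $f_{j+1}$ are contiguous simplicial maps from $Y$ to $\mathcal A_R(\Lambda)$.

The first of these maps is the inclusion, and the last has image in the star of $\omega$. Every finite subcomplex is therefore null-homotopic, and the complex is contractible. ∎

**Lemma A.3.** *Let a group $\mathcal G$ with an infinite abelian normal subgroup act on a contractible simplicial complex $Y$. Suppose that each simplex stabilizer fixes its simplex pointwise, and either is trivial or has an infinite abelian normal subgroup. If there are finitely many free orbits of simplices, the sum of $(-1)^{\dim}$ over them is zero.*

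*Proof.* We use three results on $L^2$-Betti numbers from [20].

1. A group with an infinite amenable normal subgroup has vanishing $L^2$-Betti numbers (Theorem 7.2, due to Cheeger and Gromov).
2. If each isotropy group is finite or has vanishing $L^2$-Betti numbers, then $Y$ and $E\mathcal G\times Y$ have the same $L^2$-Betti numbers (Theorem 6.54).
3. If $\sum_c|\mathcal G_c|^{-1}$ over the orbits of cells is finite, with $1/\infty=0$, then $\sum_c(-1)^{\dim c}|\mathcal G_c|^{-1}$ is the alternating sum of the $L^2$-Betti numbers of $Y$ (Theorem 6.80).

Since $Y$ is contractible, $E\mathcal G\times Y$ is a model for $E\mathcal G$. By the first two results, all $L^2$-Betti numbers of $Y$ vanish. The third gives the claim. ∎

## References

[1] P. Saad, S. H. Shenker and D. Stanford, *JT gravity as a matrix integral*, arXiv:1903.11115.

[2] D. L. Jafferis, D. K. Kolchmeyer, B. Mukhametzhanov and J. Sonner, *JT gravity with matter, generalized ETH, and random matrices*, arXiv:2209.02131.

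[3] M. Berkooz, M. Isachenkov, V. Narovlansky and G. Torrents, *Towards a full solution of the large N double-scaled SYK model*, arXiv:1811.02584.

[4] A. Miyagawa and R. Speicher, *A dual and conjugate system for q-Gaussians for all q*, arXiv:2203.00547.

[5] K. Okuyama, *Discrete analogue of the Weil–Petersson volume in double scaled SYK*, arXiv:2306.15981.

[6] A. Giacchetto, P. Maity and E. A. Mazenc, *Matrix correlators as discrete volumes of moduli space I*, arXiv:2510.17728.

[7] N. Do and P. Norbury, *From double-scaled SYK correlators to Weil–Petersson volumes*, arXiv:2511.21421.

[8] T. Budd, *Double-scaled SYK from boundary metrics of planar maps*, arXiv:2607.01995.

[9] K. Okuyama, *Matter correlators through a wormhole in double-scaled SYK*, arXiv:2312.00880.

[10] M. Beccaria, *Matter-decorated trumpets in double-scaled SYK*, arXiv:2611.30296.

[11] M. Fukuma, S. Hosono and H. Kawai, *Lattice topological field theory in two dimensions*, Commun. Math. Phys. 161 (1994) 157.

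[12] A. Hatcher, *On triangulations of surfaces*, Topology Appl. 40 (1991) 189.

[13] H. W. Lin, *The bulk Hilbert space of double scaled SYK*, arXiv:2208.07032.

[14] F. Bonahon, *The geometry of Teichmüller space via geodesic currents*, Invent. Math. 92 (1988) 139.

[15] R. C. Penner, *Decorated Teichmüller theory of bordered surfaces*, Comm. Anal. Geom. 12 (2004) 793.

[16] Z. Yang, *The quantum gravity dynamics of near extremal black holes*, arXiv:1809.08647.

[17] A. B. Goncharov and Z. Sun, *Exponential volumes of moduli spaces of hyperbolic surfaces*, arXiv:2411.01615.

[18] A. Varchenko, *Bilinear form of real configuration of hyperplanes*, Adv. Math. 97 (1993) 110.

[19] B. Farb and D. Margalit, *A Primer on Mapping Class Groups*, Princeton University Press, 2012.

[20] W. Lück, *$L^2$-Invariants: Theory and Applications to Geometry and K-Theory*, Springer, 2002.
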